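# Learning Opinions under Complex Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how to infer the active nodes of a social network from a random poll when activation may require several active neighbors. Each node follows an arbitrary rule given by a monotone circuit. For a known deterministic network, with answers flipped independently at a known rate below $1/2$, we give a polynomial-time learner whose sample size is polynomial in the VC dimension of the network and polylogarithmic in its size. The learner uses Razborov's approximation method to evaluate monotone circuits on noisy inputs. Randomness in the network is harder to handle. Assuming subexponentially secure pseudorandom functions, we construct stable random networks with correlated rules on which polylogarithmically many samples suffice statistically, while every polynomial-time learner needs linearly many.

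## 1. Introduction

Imagine a health agency that wants to know which residents of a city have adopted some practice. It knows who influences whom, and it can question a few residents chosen at random. If one adopting contact is enough to convert a person, the practice spreads along paths. For this case, Conitzer, Panigrahi and Zhang (2020) showed that the size of the required poll is governed by the width of the network. They also showed that minimum cuts repair the inconsistencies caused by noise.

Many behaviors spread differently. A person may adopt only after three friends have, or after both a relative and a doctor have. Such processes are called *complex contagions*. If every answer is truthful, they pose no new difficulty, since the agency can simulate the process from the respondents who said yes. But one false yes can set off a simulated cascade through the whole city. False answers are common, and a poll on a sensitive subject may even introduce them deliberately to protect respondents (Warner, 1965). Minimum cuts no longer help, because finding the outcome that best fits the answers is now NP-hard.

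Two obvious methods remain. The agency can search exhaustively, in time exponential in the VC dimension of the network. Or it can ignore the network and question nearly everyone. This raises two questions.

- Can a small poll and a fast algorithm tolerate noise in the *answers*, whatever the activation rules are?
- Can they tolerate noise in the *network*, under the stability condition that suffices for spread along paths?

Conitzer et al. left other propagation models as an open direction. We answer the first question positively for all rules given by monotone circuits. For the same rules, we answer the second negatively under a cryptographic assumption.

### 1.1. Our Results

In a *monotone network*, each node has an activation rule built from AND and OR gates. This covers reachability, bootstrap percolation, linear thresholds with nonnegative weights, and arbitrary systems of Horn implications.

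**Theorem 1.1 (Main Result, Informal).** *Fix $\gamma>0$. Let $G$ be a known deterministic monotone network of size $s$ and VC dimension at most $d$. Suppose answers are flipped independently with known probability $\eta<1/2$. For every seed set and population distribution, a polynomial-time algorithm reaches error $\varepsilon$ with probability $1-\delta$ from*

$$O\left(\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\cdot\frac{\log^2(s/\delta)}{1-2\eta}\right)^{4+\gamma}\right)$$

*samples. When it succeeds, every node it declares active is active.*

Neither the degrees nor the duration of the cascade are restricted. We do not claim that the exponent $4+\gamma$ is optimal.

The theorem follows from a general fact about circuits (Theorem 4.1): a monotone computation that survives heavy random erasure can be carried out in the presence of random errors. Take a monotone circuit with $m$ inputs and $s$ gates, a constant noise rate, and a small constant $\alpha>0$. From one noisy copy of an input, we distinguish the following two cases in polynomial time. In the first, the circuit rejects the input. In the second, it accepts with probability at least $1/2$ even when each 1 is retained only with probability about $m^{-3/4-\alpha}/\log^2 s$.

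Our second result concerns the random networks of Conitzer et al.

**Theorem 1.2 (Hardness, Informal).** *Assume that subexponentially secure pseudorandom functions exist. For all constants $\varepsilon_0,\delta_0\in(0,1/2)$, there are efficiently samplable $(\varepsilon_0,\delta_0)$-stable random monotone networks on $n$ nodes, with correlated rules and expected VC dimension $\mathrm{polylog}(n)$, for which the following holds. Error $2\varepsilon_0$ is attainable from $\mathrm{polylog}(n)$ truthful samples, but polynomial-time learners need $\Omega(n)$ samples to reach error $1/4$.*

### 1.2. Related Work

The closest work is that of Conitzer et al. (2020), who introduced the problem and solved it for stable networks with propagation by reachability. Their later paper (Conitzer et al., 2022) adds node features. A separate literature learns the network or its influence function from observed dynamics (Narasimhan et al., 2015; He et al., 2016; Chistikov et al., 2026). We take the network as given and learn a single outcome. For threshold models and complex contagion, see Granovetter (1978), Kempe et al. (2003), and Centola & Macy (2007).

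The outcomes of a monotone network form an intersection-closed class, so the closure algorithm learns them from clean data (Helmbold et al., 1990). Auer & Cesa-Bianchi (1998) study that algorithm under malicious noise at rates of order $1/d$. Random classification noise is due to Angluin & Laird (1988). Statistical queries handle it for particular classes, such as conjunctions (Kearns, 1998). However, intersection-closed classes include linear subspaces, where the problem contains learning parity with noise (Blum et al., 2003). Robust learners for general VC classes, such as that of Blanc (2026), call an oracle for empirical risk minimization. We know of no earlier polynomial-time learner for general monotone networks that tolerates constant noise with $\mathrm{poly}(d,\log s)$ samples.

Our proofs draw on several known ideas.

- Approximating each gate by a narrow DNF is the method of Razborov (1985) and Alon & Boppana (1987). Passing to a maximal heavy core is standard in work on sunflowers (Alweiss et al., 2021). These tools are normally used for lower bounds; see Cavalar et al. (2025) for a recent general criterion.
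- Correcting a hypothesis until it passes the tests it generates appears in private and adaptive data analysis (Hardt & Rothblum, 2010; Dwork et al., 2015) and in Feldman (2017). Our search for a correction resembles tensor power iteration (Richard & Montanari, 2014).
- Lemma 4.1 is a variant of the cloning reductions of Brennan et al. (2018).
- Lemma 5.1 implements the local list decoding of Sudan et al. (2001) by monotone circuits. Cryptographic gaps between efficient and inefficient sample complexity go back to Decatur et al. (1999).

## 2. Preliminaries

We identify a set with its indicator function. For a distribution $\mathcal D$ on nodes, $\mathcal D(S)$ is the mass of $S$. The *error* of a hypothesis is the mass of its symmetric difference with the target. Throughout, $\varepsilon,\delta\in(0,1/2)$.

### 2.1. PAC Learning

We use the following standard result (Blumer et al., 1989).

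**Theorem 2.1.** *Let $\mathcal H$ have VC dimension at most $d\ge1$. Draw at least*

$$m_0(\varepsilon,\delta)=\Theta\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$

*i.i.d. samples, labeled by a member of $\mathcal H$. With probability at least $1-\delta$, every member of $\mathcal H$ that agrees with them has error at most $\varepsilon$.*

### 2.2. Monotone Networks

A *monotone circuit* consists of inputs, constants, and AND and OR gates of fan-in two. We count all of these as gates.

**Definition 2.1 (Monotone Networks).** A monotone network $G$ on a set $V$ of $n$ nodes gives each $v\in V$ a rule $\varphi_v:2^V\to\{0,1\}$, specified by a monotone circuit. Its *size* is $n$ plus the total number of gates. From a seed set $S_0$, the active set evolves by

$$S_i=S_{i-1}\cup\{v:\varphi_v(S_{i-1})=1\}.$$

The outcome is $S_\infty=\mathrm{cl}(S_0)=S_n$. A set $S$ is *closed* if $\mathrm{cl}(S)=S$. We write $\mathrm{VC}(G)$ for the VC dimension of the family of closed sets.

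By monotonicity, $\mathrm{cl}(S)$ is the smallest closed set containing $S$. When every rule is an OR, $\mathrm{VC}(G)$ is the width used by Conitzer et al. (2020). Threshold rules with nonnegative weights have monotone circuits of polynomial size (Beimel & Weinreb, 2006).

### 2.3. The Learning Problems

In both problems below, the seed set $S_0$ and the distribution $\mathcal D$ are fixed in advance and are arbitrary. The learner sees i.i.d. nodes $u_1,\dots,u_m\sim\mathcal D$ with answers $o_1,\dots,o_m$, and it must approximate $S_\infty$.

**Noisy answers.** The learner knows $G$, a bound $d\ge\max(1,\mathrm{VC}(G))$, and a rate $\eta<1/2$. Each $o_i$ is $S_\infty(u_i)$, flipped independently with probability $\eta$. We write $b=1-2\eta$.

**Random networks.** Answers are truthful, but $G$ is an unobserved draw from a distribution $\mathcal G$. The learner may draw other networks from $\mathcal G$. Following Conitzer et al. (2020), we call $\mathcal G$ *$(\varepsilon_0,\delta_0)$-stable* with respect to $\mathcal D$ if every seed set $S_0$ satisfies

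$$\Pr_{G\sim\mathcal G}\Big[\Pr_{G'\sim\mathcal G,\,u\sim\mathcal D}\big[\mathrm{cl}_G(S_0)(u)\ne \mathrm{cl}_{G'}(S_0)(u)\big]\le\varepsilon_0\Big]\ge1-\delta_0 .$$

## 3. Warmup: Truthful Answers

Without noise, it is enough to propagate from the active samples. We record this together with the form of the computation.

**Proposition 3.1.** *Let $G$ have size $s$. For $A\subseteq[m]$, put $H_A=\mathrm{cl}(\{u_i:i\in A\})$, and let $Y=\{i:u_i\in S_\infty\}$.*

1. *$H_Y\subseteq S_\infty$. If $m\ge m_0(\varepsilon,\delta)$, then $H_Y$ has error at most $\varepsilon$ with probability at least $1-\delta$.*
2. *From $G$ and $u_1,\dots,u_m$, one can efficiently build a monotone circuit with $m$ inputs and $O(s^2+m)$ gates that has, for each $v\in V$, a gate $g_v$ with $g_v(A)=H_A(v)$ for all $A$.*

*Proof.* The set $S_\infty$ is closed and contains the active samples, so it contains $H_Y$. Thus $H_Y$ is a closed set that agrees with all true labels, and Theorem 2.1 applies. For the circuit, initialize each node $v$ to the OR of the inputs $i$ with $u_i=v$, and unroll $n$ steps of propagation. □

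## 4. The Main Case: Noisy Answers

### 4.1. Obstacles to Efficient Learning

Empirical risk minimization is NP-hard for monotone networks. Given a graph, create a node with one positive answer for each vertex. Add a node with many negative answers that activates when both ends of some edge are active. The closed sets of best fit are then the maximum independent sets.

It is also not enough to use the rules as black boxes. Let the nodes be polynomially many random vectors in $\mathbb F_2^d$, and let a vector activate when it lies in the span of the active ones. These rules are monotone functions computable in polynomial time, and the VC dimension is at most $d$. A guarantee like Theorem 1.1 for them would solve learning parity with noise in polynomial time. Our algorithm therefore works inside the circuits.

### 4.2. Evaluating Monotone Circuits on Noisy Inputs

For $Y\subseteq[m]$, let $Y_p$ retain each element of $Y$ independently with probability $p$.

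**Theorem 4.1 (Noisy Evaluation).** *For each $\alpha\in(0,1/4)$ there are $c_\alpha>0$ and a randomized algorithm with the following guarantee. The algorithm receives $\eta$, $\delta$, a monotone circuit with $m\ge2$ inputs and $s$ gates, and the indicator vector of an arbitrary $Y\subseteq[m]$ with each bit flipped independently with probability $\eta$. Let*

$$p=\frac{c_\alpha\, b\; m^{-3/4-\alpha}}{\log^2(s/\delta)}.$$

*In time $(s\log(1/\delta))^{O(1/\alpha)}$, it outputs a set $K$ of gates. With probability at least $1-\delta$:*

1. *every $g\in K$ has $g(Y)=1$;*
2. *every gate $g$ with $\Pr[g(Y_p)=1]\ge1/2$ belongs to $K$.*

The algorithm maintains a guess $\nu\in[0,1]^m$ for the indicator vector $y$ of $Y$. It runs the approximation method as if $\nu$ were the truth, and records each count on which it relies. If these counts are roughly correct for $y$, its output is correct. Otherwise, differentiating an incorrect count at a noisy point reveals a direction that moves $\nu$ toward $y$. Fewer than $\sqrt m$ such corrections can occur, however deep the circuit is.

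**Parameters.** Set

$$\ell=\Big\lceil\frac{\ln s}{\alpha\ln m}\Big\rceil,\qquad M=(m+1)^{2\ell},\qquad Q=8\ell^2sM^2,\qquad L=\lceil2\ln(8mQ/\delta)\rceil,$$

$$R=\lceil\sqrt m\rceil,\qquad t=R(L+1),\qquad \sigma=\frac{2\sqrt{tL}}{b},$$

$$\theta=\sigma\sqrt{2L},\qquad \tau=576\,\ell\theta^2,\qquad \kappa=2\sqrt{m\tau}.$$

There are at most $M$ subsets of $[m]$ of size at most $2\ell$. Since $s\ge m$, we have $M=s^{O(1/\alpha)}$ and $\ell,L=O_\alpha(\log(s/\delta))$. It follows that $\kappa=O_\alpha(m^{3/4}\log^2(s/\delta)/b)$. We choose $c_\alpha$ so that

$$\kappa p\le m^{-\alpha}/10. \tag{1}$$

**Notation.** A *view* is a random vector with mean $y$ and independent coordinates, each confined to an interval of length $2\sigma$. In particular, each coordinate has variance at most $\sigma^2$.

Write $x^U=\prod_{i\in U}x_i$ and $\partial_U=\prod_{i\in U}\partial/\partial x_i$. For the current family $\mathcal F$ in Algorithm 2, define

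$$f_{j,T}(x)=\sum_{F\in\mathcal F:\ |F|=j,\ F\supseteq T}x^{F\setminus T}.$$

Algorithm 2 records pairs $(f,r)$, where $f$ is a homogeneous multilinear polynomial of degree $r$, possibly zero. For a record $(f,r)$ and $1\le k\le r$, define

$$h_{f,k}(x)=\kappa^{k-r}\sum_{|U|=k}\partial_Uf(\nu)\,x^U.$$

---

**Algorithm 1** Noisy Evaluation

1. Produce $t$ views from the noisy input by Lemma 4.1. Set $\nu=0$.
2. Repeat for at most $R$ rounds:
   - (a) Run Algorithm 2 with $\nu$, obtaining $K$ and a list of records.
   - (b) Take $L$ unused views. For each such view $z$, each record $(f,r)$, each $k\in[r]$, and each $T$ with $|T|<k$, compute $\nabla\partial_Th_{f,k}(z-\nu)$. Scale the nonzero vectors to unit length. These vectors and their negatives are the *candidates*.
   - (c) Take one more unused view $z$. If no candidate $a$ has $\langle a,z-\nu\rangle\ge2\theta$, return $K$. Otherwise choose such an $a$, replace $\nu$ by $\nu+\theta a$, and clip each coordinate to $[0,1]$.

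---

**Algorithm 2** Approximation with Weights $\nu$

For each gate $g$, in topological order:

1. Initialize $\mathcal F$ as follows:
   - $\{\{i\}\}$ for input $i$;
   - $\{\emptyset\}$ for the constant 1, and the empty family for the constant 0;
   - $\mathcal F_{g'}\cup\mathcal F_{g''}$ for $g=g'\vee g''$;
   - $\{F'\cup F'':F'\in\mathcal F_{g'},\,F''\in\mathcal F_{g''}\}$ for $g=g'\wedge g''$.
2. For $j=2\ell,2\ell-1,\dots,1$:
   - (a) While some $T$ with $|T|<j$ has $f_{j,T}(\nu)>\kappa^{j-|T|}$, choose an inclusion-maximal such $T$ and record $(f_{j,T},j-|T|)$. Then remove from $\mathcal F$ all $j$-element sets containing $T$, and insert $T$.
   - (b) Record $(f_{j,\emptyset},j)$.
3. *Discard* the sets of size greater than $\ell$. Call the remaining family $\mathcal F_g$.

Return the records and $K=\{g:\emptyset\in\mathcal F_g\}$.

---

*Proof of Theorem 4.1.* In Algorithm 2, a set $T$ is chosen at most once for each gate and each $j$. A run therefore makes at most $2\ell s(M+1)$ records. Each view in step 2(b) of Algorithm 1 gives at most $Q$ candidates, up to sign. The running time follows.[^1]

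[^1]: We count arithmetic operations. Polynomial precision suffices. One may round $\sigma$ up to an integer, compare squares in step 2(c), and round $\nu$ to multiples of $1/m$. The last change alters $\|y-\nu\|^2$ by at most 2 per round, which the bound $\theta^2\ge8\sqrt m$ used below absorbs.

We first show that one noisy copy of $y$ can supply all the views.

**Lemma 4.1.** *From the noisy input, one can efficiently generate $t$ vectors whose joint law is within total variation distance $2me^{-L}$ of that of $t$ independent views.*

*Proof.* We treat the coordinates independently. Let $\rho=1/(2\sigma)=b/(4\sqrt{tL})$. Let $P_\pm$ be the law of $t$ independent signs $x_1,\dots,x_t$ of mean $\pm\rho$, and put $P=(P_++P_-)/2$. Then $P_\pm=(1\pm\psi)P$, where

$$\psi(x)=\tanh\Big(\operatorname{artanh}(\rho)\sum_jx_j\Big).$$

Let $\chi$ be $\psi/b$ clipped to $[-1,1]$.

Given the noisy bit $o_i$, put $\omega=2o_i-1$ and draw $x\sim P$. Keep $x$ with probability $(1+\omega\chi(x))/2$, and negate it otherwise. Since $P$ is symmetric and $\chi$ is odd, the result has law $(1+\omega\chi)P$ given $\omega$. Averaging over the flip gives $(1\pm b\chi)P$, with the plus sign exactly when $y_i=1$.

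This law coincides with $P_\pm$ at every $x$ with $|\psi(x)|\le b$. Under $P_\pm$, Hoeffding's inequality gives $|\sum_jx_j|\le\rho t+\sqrt{2tL}$ with probability at least $1-2e^{-L}$. In that event,

$$|\psi(x)|\le2\rho\big(\rho t+\sqrt{2tL}\big)=\frac{b^2}{8L}+\frac b{\sqrt2}\le b.$$

So the two laws are within distance $2e^{-L}$. Let coordinate $i$ of the $j$th vector be $(1+x_j/\rho)/2$. Under $P_\pm$, it has mean $y_i$ and lies in an interval of length $2\sigma$. Summing the distances over $i$ completes the proof. □

From now on we assume that the views are exactly independent. Every record $(f,r)$ satisfies

$$0\le\partial_Uf(\nu)\le\kappa^{r-|U|}\qquad\text{for }1\le|U|\le r. \tag{2}$$

To see this, note that $\partial_Uf_{j,T}$ is zero if $U$ meets $T$, and equals $f_{j,T\cup U}$ otherwise. When $|U|=r$, this polynomial is the constant 0 or 1. When $|U|<r$, the bound follows from the maximality of $T$ in step 2(a), or from the termination of that loop in step 2(b).

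Call a record $(f,r)$ *accurate* if $|f(y)-f(\nu)|\le\kappa^r$.

**Lemma 4.2.** *If all records of a run of Algorithm 2 are accurate, then its output $K$ satisfies both conclusions of Theorem 4.1.*

*Proof.* For the first conclusion, we show that the following holds while gate $g$ is processed: if some member of $\mathcal F$ is contained in $Y$, then $g(Y)=1$.

After step 1, this holds by induction on the gates. Removing sets preserves it. Suppose step 2(a) inserts a set $T\subseteq Y$. Accuracy gives

$$f_{j,T}(y)\ge f_{j,T}(\nu)-\kappa^{j-|T|}>0.$$

So before the replacement, some $F\in\mathcal F$ had $F\supseteq T$ and $F\setminus T\subseteq Y$. Then $F\subseteq Y$, and hence $g(Y)=1$. This proves the invariant. Applying it to $\emptyset\in\mathcal F_g$ gives the first conclusion.

For the second conclusion, observe that the $j$-element members of $\mathcal F$ do not change between the end of iteration $j$ and step 3. By the accuracy of the record in step 2(b), at most $2\kappa^j$ of them lie in $Y$. The probability that one of them lies in $Y_p$ is thus at most $2(\kappa p)^j$. By (1) and the choice of $\ell$, the probability that $Y_p$ contains a set discarded at any gate is at most

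$$s\sum_{j>\ell}2(\kappa p)^j\le sm^{-\alpha\ell}\cdot2\sum_{j\ge2}10^{-j}\le\frac1{45}.$$

Suppose $A\subseteq[m]$ contains no discarded set. Then $g(A)=1$ implies that $A$ contains a member of $\mathcal F_g$. This follows by induction on the gates, because step 2 only replaces sets by their subsets. Consequently, if $\emptyset\notin\mathcal F_g$, then

$$\Pr[g(Y_p)=1]\le\frac1{45}+\sum_{j\ge1}2\cdot10^{-j}<\frac12. \qquad\square$$

The next lemma turns an inaccurate record into a useful direction. Its loss is only linear in the degree. This matters because the degree can be logarithmic in $s$.

**Lemma 4.3.** *Let $h$ be a homogeneous multilinear polynomial of degree $k\ge1$ in $m$ variables, with coefficients in $[-1,1]$. Suppose $h(\Delta)^2>(m\tau)^k$ and $\tau\ge17k\sigma^2$. Let $w$ have mean $\Delta$ and independent coordinates of variance at most $\sigma^2$. With probability at least $1/2$, there is a set $T$ with $|T|<k$ such that $a_T=\nabla\partial_Th(w)$ is nonzero and*

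$$\langle a_T,\Delta\rangle^2\ge\frac{\tau}{32k}\,\|a_T\|^2.$$

*Proof.* Put $A_j=\sum_{|T|=j}(\partial_Th(\Delta))^2$ for $0\le j\le k$. We have $A_k\le m^k$, so $A_0>\tau^kA_k$. Choose $j$ to maximize $\tau^jA_j$. Then $j<k$, $A_j>0$, and

$$A_{j+i}\le\tau^{-i}A_j\qquad\text{for }0\le i\le k-j. \tag{3}$$

Below, $T$ ranges over the sets of size $j$.

Any multilinear polynomial $\phi$ satisfies $\phi(w)=\sum_U\partial_U\phi(\Delta)(w-\Delta)^U$, and the summands are orthogonal. Therefore

$$\mathbb E\,\phi(w)=\phi(\Delta),\qquad \operatorname{Var}\phi(w)\le\sum_{U\ne\emptyset}\sigma^{2|U|}\big(\partial_U\phi(\Delta)\big)^2. \tag{4}$$

We first bound the lengths of the vectors $a_T$. Since $\sum_T\|a_T\|^2=(j+1)\sum_{|T'|=j+1}(\partial_{T'}h(w))^2$, equations (3) and (4) give

$$\mathbb E\sum_T\|a_T\|^2\le k\sum_{i=0}^{k-j-1}\binom{j+1+i}{i}\sigma^{2i}A_{j+1+i}\le\frac{kA_j}{\tau}\sum_{i\ge0}\Big(\frac{k\sigma^2}{\tau}\Big)^i\le\frac{2kA_j}{\tau}.$$

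By Markov's inequality, with probability at least $3/4$,

$$\sum_T\|a_T\|^2\le8kA_j/\tau. \tag{5}$$

We next bound their correlations with $\Delta$. Let $\phi_T(x)=\langle\nabla\partial_Th(x),\Delta\rangle$, which is multilinear in $x$. For $U$ disjoint from $T$, Euler's identity for homogeneous polynomials gives

$$\partial_U\phi_T(\Delta)=(k-j-|U|)\,\partial_{T\cup U}h(\Delta).$$

If $U$ meets $T$, the derivative is zero. Hence $\sum_T\phi_T(\Delta)^2=(k-j)^2A_j$. Also, by (3) and (4),

$$\sum_T\operatorname{Var}\phi_T(w)\le(k-j)^2\sum_{i=1}^{k-j}\binom{j+i}{i}\sigma^{2i}A_{j+i}\le(k-j)^2A_j\sum_{i\ge1}17^{-i}=\frac{(k-j)^2A_j}{16}.$$

So with probability at least $3/4$, the vector $(\phi_T(w))_T$ is within distance $(k-j)\sqrt{A_j}/2$ of its mean. In that event, the triangle inequality gives

$$\sum_T\langle a_T,\Delta\rangle^2\ge A_j/4. \tag{6}$$

With probability at least $1/2$, both (5) and (6) hold. Then some $T$ with $a_T\ne0$ attains the claimed ratio. □

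We now analyze one round of Algorithm 1. Condition on the earlier rounds. This fixes $\nu$ and the records, and leaves the unused views independent. Let $\Delta=y-\nu$.

Suppose a record $(f,r)$ is inaccurate. Taylor expansion gives

$$f(y)-f(\nu)=\sum_{k=1}^r\kappa^{r-k}h_{f,k}(\Delta).$$

Hence some $k$ has $|h_{f,k}(\Delta)|>(\kappa/2)^k=(m\tau)^{k/2}$. By (2), the coefficients of $h_{f,k}$ lie in $[0,1]$. Moreover, $k\le2\ell$ implies $\tau\ge17k\sigma^2$ and $\tau/(32k)\ge9\theta^2$. We can thus apply Lemma 4.3 with $w=z-\nu$ for each of the $L$ views in step 2(b). Except with probability $2^{-L}$, we obtain:

**(A)** If some record is inaccurate, then some candidate $a$ has $\langle a,\Delta\rangle\ge3\theta$.

The view $z$ in step 2(c) is independent of the candidates. For a unit vector $a$, Hoeffding's inequality gives $\Pr[|\langle a,z-y\rangle|>\theta]\le2e^{-\theta^2/(2\sigma^2)}=2e^{-L}$. Except with probability $2LQe^{-L}$, we therefore have:

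**(B)** Every candidate $a$ satisfies $|\langle a,z-\nu\rangle-\langle a,\Delta\rangle|\le\theta$.

Assume that (A) and (B) hold in every round. If the algorithm returns, no candidate has $\langle a,\Delta\rangle\ge3\theta$. All records are then accurate, and Lemma 4.2 applies.

If instead the algorithm updates along $a$, then $\langle a,\Delta\rangle\ge\theta$, and so

$$\|\Delta-\theta a\|^2\le\|\Delta\|^2-\theta^2.$$

Clipping cannot increase the distance to $y$. Initially $\|\Delta\|^2\le m$, and $\theta^2=8tL^2/b^2\ge8\sqrt m$. Thus fewer than $R$ updates occur, and the algorithm does return.

Including the loss in Lemma 4.1, the failure probability is at most

$$2me^{-L}+R\big(2^{-L}+2LQe^{-L}\big)\le5mQe^{-L/2}\le\delta.$$

This proves Theorem 4.1. □

Some erasure condition is necessary, even for a single OR of all inputs. Fix $\eta\in(0,1/2)$ and let $p=\omega(m^{-1/2})$. A random $Y$ of density $10/(pm)$ typically satisfies $\Pr[Y_p\neq\emptyset]\ge1/2$. Yet its noisy copy is within total variation distance $o(1)$ of a noisy copy of $\emptyset$. So the exponent $3/4$ cannot be lowered below $1/2$.

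### 4.3. Efficient Algorithm for All Monotone Networks

The learner builds the circuit of Proposition 3.1. It runs Algorithm 1 on the answers, with failure probability $\delta/2$, and outputs $H=\{v:g_v\in K\}$.

**Theorem 4.2 (Learning from Noisy Answers).** *For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds. Let $G$ be a known monotone network of size $s$ and VC dimension at most $d$, and let the noise rate $\eta<1/2$ be known. For any $S_0$ and $\mathcal D$, given*

$$m=\left\lceil C_\gamma\left(\frac{m_0(\varepsilon,\delta)\log^2(s/\delta)}{1-2\eta}\right)^{4+\gamma}\right\rceil$$

*samples, the learner runs in time $(sm)^{O_\gamma(1)}$. With probability at least $1-\delta$, its output satisfies $H\subseteq S_\infty$ and $\mathcal D(S_\infty\setminus H)\le\varepsilon$.*

*Proof.* Choose $\alpha$ with $1/4-2\alpha=1/(4+\gamma)$. The circuit has $s'=O(s^2+m)$ gates, and $\log^2(2s'/\delta)=O_\gamma(m^\alpha\log^2(s/\delta))$. The rate $p$ in Theorem 4.1 therefore satisfies

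$$pm=\Omega_\gamma\big(b\,m^{1/(4+\gamma)}/\log^2(s/\delta)\big).$$

For large enough $C_\gamma$, we have $pm/2\ge m_0(\varepsilon/4,\varepsilon\delta/16)$ and $e^{-pm/8}\le\varepsilon\delta/16$.

Let $Y$ index the samples that are truly active. For the analysis, let $A$ contain each index in $[m]$ independently with probability $p$. Given the samples, $A\cap Y$ is distributed as $Y_p$.

Given $A$, the samples indexed by $A$ are i.i.d. from $\mathcal D$. A Chernoff bound on $|A|$ and Proposition 3.1 therefore give

$$\Pr_{u_1,\dots,u_m,\,A}\big[\mathcal D(S_\infty\setminus H_{A\cap Y})>\varepsilon/4\big]\le\varepsilon\delta/8.$$

By Markov's inequality, with probability at least $1-\delta/2$ over the sampled nodes, this event has conditional probability at most $\varepsilon/4$. For such samples,

$$\mathbb E_A\,\mathcal D(S_\infty\setminus H_{A\cap Y})\le\varepsilon/2.$$

Fix such samples. The circuit and $Y$ are now fixed, while the flips remain independent. So the conclusions of Theorem 4.1 hold with probability at least $1-\delta/2$.

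The first conclusion gives $H\subseteq H_Y\subseteq S_\infty$. By the second, every $v\notin H$ has $\Pr_A[v\notin H_{A\cap Y}]>1/2$. Hence

$$\mathcal D(S_\infty\setminus H)\le2\,\mathbb E_A\,\mathcal D(S_\infty\setminus H_{A\cap Y})\le\varepsilon. \qquad\square$$

## 5. Hardness for Random Networks

Under reachability, Conitzer et al. (2020) efficiently reach any error $\varepsilon$ above a constant multiple of $\varepsilon_0$, using $\widetilde O(\mathbb E[\mathrm{VC}(G)]/\varepsilon)$ samples. We show that no comparable guarantee holds for monotone networks. The notation of Section 4.2 is not used in this section.

**Assumption 5.1.** There are $c\in(0,1)$ and a polynomial-time computable family $F_k:\{0,1\}^\lambda\to\{0,1\}$, indexed by keys $k\in\{0,1\}^\lambda$, with the following property. For all large $\lambda$, no oracle circuit of size $2^{\lambda^c}$ distinguishes $F_k$, for uniform $k$, from a random function with advantage $1/10$.

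This follows from subexponentially secure one-way functions (Goldreich et al., 1986; Håstad et al., 1999).

**Theorem 5.1.** *Under Assumption 5.1, fix $\varepsilon_0,\delta_0\in(0,1/2)$. There is a sequence of random monotone networks $\mathcal G$ on $n\to\infty$ nodes, with known distributions $\mathcal D$. The networks have size $\mathrm{poly}(n)$ and can be sampled in time $\mathrm{poly}(n)$. For large $n$:*

1. *$\mathbb E[\mathrm{VC}(G)]\le\mathrm{polylog}(n)$.*
2. *$\mathcal G$ is $(\varepsilon_0,\delta_0)$-stable with respect to $\mathcal D$.*
3. *An inefficient learner reaches error $2\varepsilon_0$ on every seed set, with probability $1-o(1)$, from $\mathrm{polylog}(n)$ samples.*
4. *Every polynomial-time learner that uses at most $n/20$ samples has, on some seed set, error above $1/4$ with probability at least $1/2$.*

In the construction, the seeds encode a key $k$, and the outcome is close to the pseudorandom set $F_k^{-1}(1)$. A small random set of users is missing from the outcome. The realized network can decode the key from these omissions, which keeps its VC dimension small. To a learner who does not see that network, the omissions are independent noise.

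### 5.1. Decoding by Monotone Circuits

Take $\lambda$ large. Let $r=\lceil\lambda^{c/4}\rceil$ and $a=\lceil4/c\rceil+1$. Let $q\in[\lambda^4,2\lambda^4]$ be prime, and put $Z=\mathbb F_q^a$.

The polynomials on $Z$ of total degree at most $r$ form a space of dimension $\binom{r+a}{a}\ge\lambda$. By linear algebra, we can fix points $z_1,\dots,z_\lambda$ and an efficient map $k\mapsto P_k$ into this space such that $P_k(z_j)=k_j$ for all $j$.

A *symbol* is an element of $Z\times\mathbb F_q$. There are $t=q|Z|=\mathrm{poly}(\lambda)$ symbols. A function on a subset of $Z$ *fits* a set $M$ of symbols if its graph lies in $M$. A bit array $(B_{j,e})_{j\in[\lambda],\,e\in\{0,1\}}$ *allows* $k$ if $B_{j,k_j}=1$ for all $j$. It is *unambiguous* if no $j$ has $B_{j,0}=B_{j,1}=1$.

**Lemma 5.1.** *A monotone circuit of size $\mathrm{poly}(\lambda)\,q^{r+1}$ maps each set $M$ of symbols to arrays $B^{z,v}$, one for each symbol $(z,v)$, such that:*

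1. *if $P_k$ fits $M$, then $B^{z,P_k(z)}$ allows $k$ for every $z$;*
2. *if $|M|\le\lambda|Z|$, then there is a $z$ such that $B^{z,v}$ is unambiguous for every $v$.*

*In particular, if $|M|\le\lambda|Z|$, then $P_k$ fits $M$ for at most $q$ keys $k$.*

*Proof.* A *line polynomial* is a polynomial function of degree at most $r$ on an affine line in $Z$. Put $(u,w)$ in $M^{z,v}$ if some line polynomial that fits $M$ takes the value $v$ at $z$ and the value $w$ at $u$. Set $B^{z,v}_{j,e}=1$ if every line through $z_j$ carries a line polynomial that fits $M^{z,v}$ and takes the value $e$ at $z_j$.

Enumerating the line polynomials gives a monotone circuit of the stated size. The restrictions of $P_k$ to lines prove the first claim.

Now suppose $|M|\le\lambda|Z|$. Call a line *light* if at most $4\lambda q$ symbols of $M$ lie over it. By Markov's inequality, at least $3/4$ of the lines are light.

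On one line, the graphs of $h=8\lambda+1$ distinct line polynomials cover at least $hq-r\binom h2\ge hq/2>4\lambda q$ symbols. So at most $8\lambda$ polynomials on a light line fit $M$. These take pairwise distinct values at all but $r\binom{8\lambda}2\le q/4$ points of the line.

Choose distinct $z,u\in Z$ uniformly at random. With probability at least $1/2$, their line is light and its fitting polynomials take distinct values at $z$. In that case $u$ is *good for $z$*, meaning that for every $v$, at most one symbol of $M^{z,v}$ lies over $u$. The point $z$ is always good for itself. So we can fix a $z$ with at least $1+(|Z|-1)/2$ good points.

For each $j$, the lines through $z_j$ partition the other points. One of these lines therefore has at least $(q-1)/2>r$ good points. For every $v$, at most one polynomial on that line fits $M^{z,v}$. Hence $B^{z,v}_{j,0}$ and $B^{z,v}_{j,1}$ are not both 1.

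The final statement holds because an unambiguous array allows at most one key. □

### 5.2. The Hard Networks

Let $J=\lceil7/\varepsilon_0\rceil$. The *users* form a set $X$, divided into blocks $X_1,\dots,X_J$ of size $2^{\lceil\lambda^{c/2}\rceil}$ each. We identify users with distinct strings in $\{0,1\}^\lambda$, and we take $\mathcal D$ uniform on $X$.

There are also $2\lambda$ *key nodes* $(j,e)\in[\lambda]\times\{0,1\}$, whose rules are the constant 0. Write $\mathrm{Key}(k)=\{(j,k_j):j\in[\lambda]\}$, and call such a set a *complete key*. Note that $\lambda=\mathrm{polylog}(n)$, $\ln n=o(\lambda)$, and $q^{r+1}\le n$.

The randomness of the network is as follows. Each user *objects* to each symbol independently with probability $1/(J|Z|)$. A user objects to a key $k$ if it objects to some symbol in the graph of $P_k$. This has probability $\beta\in[1/(2J),1/J]$, where $\beta$ does not depend on $k$. Define

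$$R_k=\{x\in X:\ F_k(x)=1\text{ and }x\text{ does not object to }k\}.$$

Let $h_i=4^i\lambda$. For an active set $S$, write $S_{\ge i}=S\cap(X_i\cup\dots\cup X_J)$.

- A key $k$ is *$i$-plausible* if every key node of $S$ lies in $\mathrm{Key}(k)$ and $|S_{\ge i}\setminus R_k|\le h_i$.
- Block $i$ is *armed* if $|S_{\ge i}|\ge t$ or $S$ contains a complete key.

The intended rule for $x\in X_i$ is

$$\varphi_x(S)=1\iff\text{block }i\text{ is armed, and }x\in R_k\text{ for every }i\text{-plausible }k. \tag{7}$$

**Lemma 5.2.** *From the objections, one can construct monotone circuits for all users in time $\mathrm{poly}(n)$. On an event $\mathcal E$ of probability at least $1-e^{-t}$, the following holds for every $S$: the circuits compute (7), and each armed block $i$ has at most $q$ keys that are $i$-plausible.*

*Proof.* For $U\subseteq X$, let $M(U)$ be the set of symbols to which at most $h_J$ users of $U$ object. If $k$ is $i$-plausible, then $P_k$ fits $M(S_{\ge i})$. Let $\mathcal E$ be the event that $|M(U)|\le\lambda|Z|$ whenever $|U|\ge t$.

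Since $M(U)$ shrinks as $U$ grows, it suffices to consider $|U|=t$. The number of objectors in $U$ to a given symbol then has mean $q/J\ge2h_J$. So the symbols belong to $M(U)$ independently, each with probability at most $e^{-q/(8J)}$. A union bound over $U$ and over sets of symbols gives

$$\Pr[\neg\mathcal E]\le n^t\,2^t\,e^{-\lambda t/(8J)}\le e^{-t}.$$

On $\mathcal E$, Lemma 5.1 bounds the number of plausible keys when $|S_{\ge i}|\ge t$. When $S$ contains a complete key, at most one key is plausible.

We now build the circuit for $x\in X_i$. Let $W=V\setminus S$, and let $\Phi(k,W)$ state that $k$ is $i$-plausible and $x\notin R_k$. Plausibility is the conjunction of two conditions:

- every key node $(j,e)$ satisfies $(j,e)\in W$ or $k_j=e$;
- all but at most $h_i$ users in $X_i\cup\dots\cup X_J$ lie in $W\cup R_k$.

So $\Phi$ has a circuit of polynomial size in which only bits of $k$ are negated. Replace each literal "$k_j=e$" by an input $B_{j,e}$, and take the conjunction with $\bigwedge_j(B_{j,0}\vee B_{j,1})$. This gives a monotone circuit $\Phi^*(B,W)$ with two properties:

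- If $B$ allows a key $k$ with $\Phi(k,W)=1$, then $\Phi^*(B,W)=1$.
- If $B$ is unambiguous and $\Phi^*(B,W)=1$, then $\Phi(k,W)=1$ for some $k$.

Apply Lemma 5.1 to $M(S_{\ge i})$, whose membership bits are monotone threshold functions of $W$. Define

$$\Psi_1=\bigwedge_z\bigvee_v\Phi^*(B^{z,v},W),\qquad \Psi_2=\Phi^*(B',W),\quad\text{where }B'_{j,e}=W\big((j,1-e)\big).$$

On $\mathcal E$, if $|S_{\ge i}|\ge t$, the two parts of Lemma 5.1 show that $\Psi_1=1$ exactly when some $k$ satisfies $\Phi$. If $S$ contains a complete key, the same is true of $\Psi_2$, because $B'$ is unambiguous and allows every plausible key. Thus (7) equals

$$\big([\,|S_{\ge i}|\ge t\,]\wedge\neg\Psi_1\big)\ \vee\ \big([S\text{ contains a complete key}]\wedge\neg\Psi_2\big).$$

Both $\Psi_1$ and $\Psi_2$ are monotone circuits in $W$. By De Morgan's laws, their negations are monotone circuits in $S$. □

Let $\mathcal G$ be the distribution of the networks formed by these circuits.

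*Proof of Theorem 5.1.*

**Dimension.** Assume $\mathcal E$, and let $S$ be closed. If block $i$ is not armed, then $|S\cap X_i|<t$. If it is armed, then $S$ contains every user of $X_i$ that lies in $R_k$ for all $i$-plausible keys $k$. It contains at most $qh_J$ other users of $X_i$.

In either case, $S\cap X_i$ is described by at most $q$ keys and $\mathrm{poly}(\lambda)$ users. The key nodes take another $2\lambda$ bits. So there are at most $2^{\mathrm{poly}(\lambda)}$ closed sets, and $\mathrm{VC}(G)\le\mathrm{poly}(\lambda)$. The complement of $\mathcal E$ adds at most $ne^{-t}\le1$ to the expectation.

**Stability.** Fix a seed set $S$. We find a deterministic set $S^*$ such that, with probability $1-o(1)$ uniformly in $S$,

$$\mathcal D(\mathrm{cl}(S)\,\triangle\,S^*)\le3/J. \tag{8}$$

We may use rule (7), since $\mathcal E$ fails with probability $o(1)$. The key nodes never change, and the rules in block $i$ do not depend on lower blocks. Write $X_{\le i}=X_1\cup\dots\cup X_i$. Below, the largest index with a given property is taken to be 0 if there is none.

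*Case 1: $S$ contains no complete key.* Let $i_0$ be the largest $i$ with $|S_{\ge i}|\ge t$. Higher blocks remain unarmed and never change. If $i_0>0$, then except with probability $2^\lambda e^{-t/(16J)}$, every key has more than $h_J$ objectors in $S_{\ge i_0}$. No key is then $i$-plausible for any $i\le i_0$. Hence $\mathrm{cl}(S)=S\cup X_{\le i_0}$, and we take this set as $S^*$.

*Case 2: $S$ contains a complete key and another key node.* Every block is armed and no key is plausible. Hence $\mathrm{cl}(S)=S\cup X$, and we take this set as $S^*$.

*Case 3: the key nodes of $S$ are exactly $\mathrm{Key}(k)$.* Put $e_i=|S_{\ge i}\setminus R_k|$, and let $i^*$ be the largest $i$ with $e_i>h_i$. The sequence $e_i$ is nonincreasing and $h_i$ is increasing, so all blocks up to $i^*$ become fully active. Higher blocks gain only members of $R_k$, which leaves their counts $e_i$ unchanged. Therefore

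$$\mathrm{cl}(S)=S\cup R_k\cup X_{\le i^*}.$$

Let $i_0$ be the largest $i$ with $\mathbb E e_i\ge2h_i$. For $i\ge i_0+2$, we have

$$\mathbb Ee_i\le\mathbb Ee_{i-1}<2h_{i-1}=h_i/2.$$

Each $e_i$ is a sum of independent indicators. Chernoff bounds thus give $i^*\in\{i_0,i_0+1\}$ with probability $1-Je^{-\Omega(\lambda)}$. Also, with probability $1-o(1)$, at most a $2/J$ fraction of users object to $k$. So (8) holds with $S^*=S\cup\{x\in X:F_k(x)=1\}\cup X_{\le i_0}$.

Any realization satisfying (8) has expected distance at most $6/J+o(1)\le\varepsilon_0$ from an independent outcome. This proves stability.

**Statistical learning.** Draw one network $G'\sim\mathcal G$. With probability $1-o(1)$, it has at most $2^{\mathrm{poly}(\lambda)}$ closed sets, and by (8) one of them is within $\varepsilon_0$ of the true outcome. Search these sets for the one with least empirical error. By Hoeffding's inequality and a union bound, $\mathrm{poly}(\lambda)$ samples give error at most $2\varepsilon_0$ with probability $1-o(1)$.

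**Hardness.** Suppose a polynomial-time learner uses at most $n/20\le|X|/10$ samples and, on every seed set, has error at most $1/4$ with probability above $1/2$. On $\mathcal E$, the seed set $\mathrm{Key}(k)$ activates exactly the users in $R_k$.

We build a distinguisher with an oracle $O$. It labels each user $x$ by $O(x)\xi_x$, where the $\xi_x$ are independent bits of mean $1-\beta$. It runs the learner on samples with these labels, and supplies draws from $\mathcal G$ itself, which requires no secret key. It accepts if the learner's error against the labels is at most $1/4$.

If $O=F_k$, the labeling has the law of $R_k$. The distinguisher then accepts with probability at least $1/2-o(1)$.

If $O$ is random, the labels are independent with mean $(1-\beta)/2\in[0.46,0.5]$. Given the learner's view, its errors on the unsampled users are independent, and each has probability at least $0.46$. At least $90\%$ of the users are unsampled. So the distinguisher accepts with probability $o(1)$.

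The distinguisher has size $\mathrm{poly}(n)=2^{O(\lambda^{c/2})}$, which contradicts Assumption 5.1. □

The same reduction shows that, under Assumption 5.1, the random flips in Theorem 4.2 cannot be replaced by a small constant fraction of adversarial liars. For typical $G$ and $k$, the labeling $F_k$ differs from the outcome $R_k$ on at most a $2/J$ fraction of users. It remains pseudorandom to a learner who knows $G$.

## 6. Conclusion and Future Research

Under complex contagion, the two sources of noise have different computational effects. In a known monotone network, independent errors in the answers can be handled in polynomial time, with a poll whose size is polynomial in the VC dimension and polylogarithmic in the size of the network. Unobserved randomness in the network can force an exponentially larger poll on efficient learners, even under stability, if Assumption 5.1 holds.

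Several questions remain. The best erasure exponent in Theorem 4.1 lies between $1/2$ and $3/4$, and reaching $1/2$ would reduce the sample exponent from $4+\gamma$ to $2+\gamma$. Our algorithm does not cover unknown error rates that vary from user to user. Finally, our hard networks use correlated rules given by circuits. We do not know whether stable networks remain hard when each node has a single linear threshold, drawn independently of the others.
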